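\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\Fam}{\mathfrak{G}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\VAR}{\mathsf{VAR}}
\newcommand{\pa}[1]{pa(#1)}
\newcommand{\anc}[1]{\mathcal{A}(#1)}
\newcommand{\Anc}[1]{\bar{\mathcal{A}}(#1)}
\newcommand{\F}[2]{F_{#1\to #2}}
\newcommand{\avg}{\frac{1}{2\pi}\int_{-\pi}^{\pi}}

\title{Sharp Worst-Case Limits of Pairwise Granger Causality\\
on Strongly Causal DAGs}
\author{Claude}
\date{Autonomous unpublished manuscript}

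\begin{document}
\maketitle

\begin{abstract}
Kinnear and Mazumdar proved that pairwise tests recover an acyclic
Granger causality graph if it is strongly causal (at most one directed
path joins two nodes) and a no-cancellation assumption holds. We
determine how much is lost without that assumption, even when the exact
time-domain magnitude of every pairwise Granger causality is known. We
give a necessary and sufficient graphical condition for a family of
strongly causal DAGs to admit a common matrix of magnitudes. Of the
$2^{n^2/4+o(n^2)}$ such graphs on $n$ nodes, the largest family with
common test outcomes has $3^{n^2/12+o(n^2)}$ members, and the largest
with common magnitudes has $7^{n^2/32+o(n^2)}$. With either input, the
minimax expected number of wrong edges is $n^2/8+o(n^2)$. The lower
bounds are attained by persistent autoregressions of finite order, where
for magnitudes the order may depend on $n$.
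\end{abstract}

\noindent\textbf{\textit{Keywords---}} Granger causality, strongly causal
graph, multitree, identifiability, lower bounds, vector autoregression

\section{Introduction and Review}

The Granger causality graph of a multivariate time series records which
components help to predict which others when all of them are observed
\cite{granger}. It is much cheaper to examine the components two at a
time, but mediators and common drivers then create spurious links. The
way in which these arise is studied in \cite{stramaglia,novelli}.

Restrictions on the topology can make pairwise analysis exact. A tree
with a single root is found by maximizing a sum of pairwise directed
informations \cite{quinn}. Related methods recover the skeleton of a tree
from coherences \cite{materassi} and, for static data, that of a polytree
from mutual informations \cite{rebane}. Kinnear and Mazumdar \cite{km}
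treat the far larger class of \emph{strongly causal} directed acyclic
graphs (DAGs), also called multitrees, which can have quadratically many
edges. Their Theorem~2 recovers any such graph from the yes/no outcomes
of pairwise tests, under a hypothesis (their Assumption~1) that forbids a
confounder from producing a link in one direction only.

One would like to remove this hypothesis, as it constrains coefficients
that the analyst does not know. There are two reasons for hope. It is
suggested in \cite{km} that persistence, a form of memory in the system,
nearly implies it. Furthermore, pairwise analysis yields a magnitude for
each link. The finite sample heuristic of \cite{km} already ranks edges
by their test statistics, and on trees with a single root the magnitudes
suffice without any such hypothesis. We show that neither persistence nor
magnitudes can replace the hypothesis, and we measure the shortfall.

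The closest work of this kind concerns static models. Textor et al.\
\cite{textor} describe and enumerate the DAGs that explain a pattern of
pairwise independences, and Wien\"obst and Li\'skiewicz \cite{wienobst}
treat conditional independences of low order. Both assume faithfulness
and use only the pattern of zeros. We know of no earlier characterization
or sharp count of the graphs that can share the \emph{values} of all
pairwise Granger causalities.

Our contributions are the following. Section~\ref{sec:theory} shows that
pairwise magnitudes reveal which roots lie above each node, and that they
obey certain data processing inequalities. Theorem~\ref{thm:main} states
that these are the only obstructions to a family of strongly causal DAGs
having the same magnitudes. Section~\ref{sec:bounds} derives the sharp
worst-case exponents and the minimax edge error. It also shows that the
lower bound on the error survives under Assumption~1 of \cite{km} if the
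magnitudes are subject to arbitrarily small adversarial errors.
Section~\ref{sec:conclusion} discusses the scope of the results.
Corollaries are proved where they appear, and all other proofs are in the
appendix.

\section{Graph Topology and Pairwise Magnitudes}\label{sec:theory}

\subsection{Formal Setting}

Graphs have node set $[n]=\{1,\dots,n\}$, and loops are ignored. We write
$\pa{i}$ and $\anc{i}$ for the parents and ancestors of $i$, and put
$\Anc{i}=\anc{i}\cup\{i\}$. An \emph{SCG} is a DAG with at most one
directed path from any node to any other.

\begin{definition}[Admissible Process]
A real, zero mean, wide-sense stationary process $x(t)$ of dimension $n$
is \emph{admissible} if
\[
 x(t)=\B(z)x(t)+v(t)=\A(z)v(t),\qquad \A(z)=(I-\B(z))^{-1},
\]
and the following hold. The filter $\B$ is strictly causal, $\A$ is
causal, and both have absolutely summable coefficients in the back shift
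$z^{-1}$. The noise $v$ is white with covariance
$\mathrm{diag}(\sigma_1^2,\dots,\sigma_n^2)\succ0$. The \emph{causality
graph}, which has an edge $j\to i$ when $j\ne i$ and $\B_{ij}\neq0$, is an
SCG.
\end{definition}

The spectral density matrix of such a process is continuous and uniformly
positive definite. We normalize it so that unit white noise has density
$1$, and denote the density of $x_i$ by $S_i$. Let $\Hs_t^{(i,j)}$ be the
closed span of $x_i(s),x_j(s)$ for $s\le t$, and likewise for other lists
of series. Let $\xi[y\mid\Hs]$ be the mean squared error of the projection
of $y$ on $\Hs$.

\begin{definition}[Magnitudes and Relations]
For $j\ne i$, the \emph{pairwise magnitude} \cite{geweke} is
\[
 \F{j}{i}=\ln\frac{\xi[x_i(t)\mid\Hs_{t-1}^{(i)}]}
                  {\xi[x_i(t)\mid\Hs_{t-1}^{(i,j)}]}.
\]
The \emph{pairwise relation} is $\{(j,i):\F{j}{i}>0\}$. A family $\Fam$ of
SCGs on $[n]$ \emph{shares its magnitudes} if there is one matrix $F$ such
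that every member is the causality graph of an admissible process with
magnitudes $F$. \emph{Sharing a relation} is defined in the same way.
\end{definition}

We recall two conditions from \cite{km}. A process is \emph{persistent}
if $\A_{ik}$ has infinitely many nonzero coefficients whenever
$k\in\anc{i}$. Next, let $(1-H_i(z))x_i$ be the innovation of $x_i$ with
respect to its own past, and let
\begin{equation}\label{eq:T}
 T_{ij}(z)=\sum_{k\in\anc{i}\cap\anc{j}}\sigma_k^2\,
 \A_{ik}(z^{-1})(1-H_i(z^{-1}))(1-H_j(z))\A_{jk}(z).
\end{equation}
The \emph{no-cancellation assumption} (Assumption~1 of \cite{km}) asks
that each $T_{ij}$ either be constant or contain both positive and
negative powers of $z$. We impose it only in
Section~\ref{sec:stability}.

\subsection{Root Sets and Shielding}

\begin{definition}[Root Sets]
A \emph{root} is a node without parents. The \emph{root set} $R(i)$
consists of the roots in $\Anc{i}$.
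\end{definition}

In an SCG, distinct parents $j,k$ of a node have
$\Anc{j}\cap\Anc{k}=\emptyset$. Hence \emph{the root sets of the parents
of a non-root $i$ partition $R(i)$}. Note also that $\Anc{i}$ meets
$\Anc{j}$ if and only if $R(i)$ meets $R(j)$.

\begin{definition}[Shielding]
For distinct nodes $i,j,k$ of an SCG, we say that \emph{$k$ shields $j$
from $i$} if $k\in\anc{i}\cup\anc{j}$ and
$\emptyset\neq\Anc{i}\cap\Anc{j}\subseteq\Anc{k}$.
\end{definition}

Informally, everything that $i$ and $j$ have in common passes through
$k$. The next proposition lists the constraints that a graph places on
the magnitudes. The first assertion of (i) is due to \cite{km}, and (ii)
and (iii) are data processing inequalities of a familiar type.

\begin{proposition}\label{prop:constraints}
Every admissible process has the following properties.
\begin{enumerate}[label=(\roman*)]
\item If $k\in\anc{i}$ then $\F{k}{i}>0$. The pairwise relation determines
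 all of the root sets.
\item If $r\in\anc{k}$ and $k\in\anc{i}$ then $\F{r}{i}<\F{r}{k}$.
\item If $k$ shields $j$ from $i$ then $\F{j}{i}\le\F{k}{i}$, strictly so
 when $k\in\anc{i}$.
\end{enumerate}
\end{proposition}

\subsection{Persistent Systems}

Granger causality is invariant under invertible causal filtering
\cite{geweke,barnett}. It follows that persistence can be added to an
example at no cost.

\begin{proposition}\label{prop:filter}
For every admissible process with rational $\B$ there is a persistent
admissible $\VAR$ process of finite order with the same graph, the same
magnitudes and the same filters $T_{ij}$. If the given process is a
$\VAR(p)$, then order $p+1$ suffices.
\end{proposition}

\begin{example}\label{ex:levels}
A driver that reaches two series with different delays makes one appear
to cause the other (see e.g.\ \cite{stramaglia}). To exploit this, give
the nodes of an SCG integer levels $\ell_i$ that increase strictly along
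edges, take unit noise variances, and set
\[
 x_i(t)=\sum_{k\in\pa{i}}x_k(t-\ell_i+\ell_k)+v_i(t).
\]
Then $x_i(t)=\sum_{k\in\Anc{i}}v_k(t-\ell_i+\ell_k)$. So
$\E x_i(t)x_j(t-\tau)$ equals $|\Anc{i}\cap\Anc{j}|$ for
$\tau=\ell_i-\ell_j$ and vanishes otherwise. Each $x_i$ is white, and the
pairwise relation is
\[
 \{(j,i):\ell_j<\ell_i,\ R(i)\cap R(j)\ne\emptyset\}.
\]
SCGs with the same root sets and levels therefore share a relation. The
chain $1\to2\to3$ and the fork $2\leftarrow1\to3$, with $\ell_i=i$, are an
instance.
\end{example}

\begin{remark}
For this fork $T_{32}(z)=z$, and this remains so after
Proposition~\ref{prop:filter} is applied. Thus persistence together with
a single confounder does not guarantee the no-cancellation assumption,
contrary to a remark in the arXiv version of \cite{km}. Their recovery
theorem takes the assumption as a hypothesis and is not affected.
\end{remark}

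\subsection{Families with Common Magnitudes}

Our main result is a converse to Proposition~\ref{prop:constraints}.

\begin{theorem}[Common Magnitudes]\label{thm:main}
A family $\Fam$ of SCGs on $[n]$ shares its magnitudes if and only if
\begin{enumerate}[label=(\alph*)]
\item each node has the same root set in all members of $\Fam$;
\item the members have a common topological order; and
\item for each $i$ there is a linear order on $[n]\setminus\{i\}$ in which
 $j$ precedes $k$ whenever $k$ shields $j$ from $i$ in some member.
\end{enumerate}
In that case the processes can be taken to be persistent $\VAR$ processes
of finite order, with $\F{j}{i}\ge2$ for every edge $j\to i$ of every
member.
\end{theorem}

The proof of sufficiency builds, for each dependent pair of nodes, a
static model in which that pair is almost perfectly correlated. Some
other pairs are then almost perfectly correlated too, but (b) and (c)
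arrange these side effects into a triangular system whose ordering is the
same for all graphs. Each static model is run in a frequency band of its
own, as in the time sharing arguments of information theory. We then
solve for the widths of the bands.

\begin{example}
The chain and fork of Example~\ref{ex:levels} do not share their
magnitudes: $2$ shields $1$ from $3$ in the chain, while $1$ shields $2$
from $3$ in the fork. A second root changes this. The graphs with edges
$\{1\to3,\,2\to3,\,3\to4\}$ and $\{1\to3,\,2\to3,\,1\to4,\,2\to4\}$
satisfy (a) and (b). The only shielding node in either is $3$, so (c)
holds too.
\end{example}

\begin{corollary}\label{cor:distinct}
Let $R(1),\dots,R(n)$ be pairwise distinct sets. Then the family of
\emph{all} SCGs with these root sets shares its magnitudes.
\end{corollary}
\begin{proof}
The size $|R(\cdot)|$ increases strictly along edges, which gives (b). If
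$k$ shields $j$ from $i$ then
$R(i)\cap R(j)\subseteq R(k)\subseteq R(i)\cup R(j)$. Hence
$R(k)\triangle R(i)\subseteq R(j)\triangle R(i)$, and the inclusion is
proper because $R(k)\ne R(j)$. Ordering the nodes $j$ by decreasing
$|R(j)\triangle R(i)|$ gives (c).
\end{proof}

So when root sets are distinct, the whole matrix $F$ may say nothing more
about the graph than which roots lie above which nodes.

\section{Sharp Bounds for Pairwise Recovery}\label{sec:bounds}

\subsection{Counting Indistinguishable Graphs}

Let $N(n)$ be the number of SCGs on $[n]$. Let $N_{\rm rel}(n)$ and
$N_{\rm mag}(n)$ be the largest sizes of a family that shares,
respectively, a relation and its magnitudes. These are the lengths of the
shortest lists that a pairwise method can output, in the worst case, if
the list must contain the true graph. Under the no-cancellation
assumption, a list of length one is enough \cite{km}.

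\begin{example}[Forks]\label{ex:forks}
Take $a=\lfloor n/6\rfloor$ disjoint three-node forks, and let each of the
other $n-3a$ nodes choose exactly one parent in each fork. All choices
give SCGs with the same root sets, and levels $0,1,2$ serve for all of
them. By Example~\ref{ex:levels} and Proposition~\ref{prop:filter}, these
$3^{a(n-3a)}=3^{n^2/12-O(n)}$ graphs share a relation through persistent
$\VAR(3)$ processes.
\end{example}

\begin{example}[Squares]\label{ex:squares}
A \emph{square} has four roots, viewed as the corners of a $4$-cycle, and
four further nodes, one for each side, whose parents are the two ends of
that side. For large $n$, take $a=\lfloor n/16\rfloor$ disjoint squares
and $\lceil\log_2n\rceil$ extra roots called \emph{tags}. Give each of the
remaining $b=n-8a-\lceil\log_2n\rceil$ nodes its own fixed subset of the
tags as parents. In every square, let each of these $b$ nodes also choose
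one of the $7$ matchings of the $4$-cycle (the empty one included), and
take as parents the chosen sides and the unmatched corners. All choices
give SCGs with the same, pairwise distinct, root sets. By
Corollary~\ref{cor:distinct}, these $7^{ab}=7^{n^2/32-O(n\ln n)}$ graphs
share their magnitudes.
\end{example}

Both examples are optimal to leading order in the exponent.

\begin{theorem}[Sharp Exponents]\label{thm:count}
As $n\to\infty$,
\begin{gather*}
 N(n)=2^{n^2/4+O(n^{3/2}\ln n)},\\
 N_{\rm rel}(n)=3^{n^2/12+O(n^{3/2}\ln n)},\qquad
 N_{\rm mag}(n)=7^{n^2/32+O(n^{3/2}\ln n)}.
\end{gather*}
The same holds if only persistent $\VAR$ processes of finite (but
unrestricted) order are allowed.
\end{theorem}

About $n^2/4$ bits specify an SCG. In the worst case, pairwise tests leave
a fraction $\frac13\log_23\approx0.528$ of these bits undetermined, and
exact magnitudes leave $\frac18\log_27\approx0.351$.

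\subsection{Edge Errors}

\begin{corollary}\label{cor:minimax}
Let $\widehat{\mathcal E}$ range over the possibly randomized maps from
magnitudes to edge sets, and let $x$ range over admissible processes of
dimension $n$, with edge set $\mathcal E$ and magnitudes $F$. Then
\[
 \inf_{\widehat{\mathcal E}}\ \sup_x\
 \E\,|\widehat{\mathcal E}(F)\triangle\mathcal E|=\frac{n^2}{8}+O(n^{3/2}).
\]
The same formula holds for estimators that see only the pairwise
relation.
\end{corollary}
\begin{proof}
Call $i$ \emph{small} if $|R(i)|\le\sqrt n$ and \emph{large} otherwise.
The pairwise relation determines which nodes are small. Since the parents
of a node have disjoint root sets,
\begin{equation}\label{eq:few}
 \text{a small node has at most $\sqrt n$ parents, and any node has at
 most $\sqrt n$ large parents.}
\end{equation}
So all but $n^{3/2}$ edges lead from a small node to a large one. There
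are at most $n^2/4$ such pairs. Deciding each by a fair coin, and
reporting no other edges, costs at most $n^2/8+n^{3/2}$ in expectation.

For the lower bound, replace the squares of Example~\ref{ex:squares} by
$\lfloor n/6\rfloor$ colliders $r\to k\leftarrow r'$, keeping the tags. In
one graph let every remaining node have parents $r,r'$ in each collider,
and in a second graph let it have parent $k$. The two graphs share their
magnitudes by Corollary~\ref{cor:distinct} and differ in
$n^2/4-O(n\ln n)$ edges. By the triangle inequality, the expected error on
one of them is at least half of this.
\end{proof}

\subsection{Inexact Magnitudes}\label{sec:stability}

Exact agreement of magnitudes requires special coefficients. Approximate
agreement occurs among processes that meet every hypothesis of \cite{km}.

\begin{proposition}\label{prop:stable}
Let $\Fam$ satisfy (a)--(c), and let $F$ be the common matrix supplied by
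the last sentence of Theorem~\ref{thm:main}. For every $\delta>0$, each
member of $\Fam$ is the graph of a persistent admissible $\VAR$ process of
finite order that satisfies the no-cancellation assumption and has all
its magnitudes within $\delta$ of $F$.
\end{proposition}

An adversary who can alter each magnitude by $\delta\le1$ may report $F$
for all of these processes. The lower bound of
Corollary~\ref{cor:minimax} then holds under the no-cancellation
assumption, however small $\delta$ is, even though every true edge has
pairwise magnitude at least $1$.

\section{Conclusion}\label{sec:conclusion}

The recovery theorem of \cite{km} cannot be freed of its no-cancellation
assumption by requiring persistence or by measuring the strength of each
link. Theorem~\ref{thm:main} says exactly which strongly causal DAGs can
then be confused, and Theorem~\ref{thm:count} says how many.

These are worst-case statements about one number per ordered pair. They
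do not limit methods that use the whole of each bivariate spectrum, since
those spectra together determine $\B$. Also, the autoregressions built for
Theorem~\ref{thm:main} have large order and strong coherence in narrow
bands, and we bound neither uniformly in $n$. It remains open how
$N_{\rm mag}(n)$ grows when the order, or the condition number of the
spectral density, is held fixed.

\appendix
\numberwithin{equation}{section}

\section{Overview}

Section~\ref{apx:prep} proves Propositions~\ref{prop:constraints} and
\ref{prop:filter}. Sections~\ref{apx:main}, \ref{apx:count} and
\ref{apx:stable} prove Theorem~\ref{thm:main}, Theorem~\ref{thm:count} and
Proposition~\ref{prop:stable}. We use two classical facts about spectra.
\emph{Kolmogorov's formula} \cite[\S5.8]{brockwell} says that a scalar
process with continuous positive density $S$ has innovation variance
$\exp\avg\ln S\,d\omega$. The \emph{Fej\'er--Riesz theorem} says that a
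positive even trigonometric polynomial equals $|h|^2$ on the unit circle,
for a real polynomial $h$ in $z^{-1}$ with positive constant term and no
zeros in $|z|\ge1$.

\section{Proofs}

\subsection{Preparatory Results}\label{apx:prep}

\begin{lemma}[Expansion Along a Path]\label{lem:path}
Let $x$ be admissible and $k\in\anc{i}$. Then
\[
 x_i=g_{ik}(z)x_k+w,\qquad
 w=\sum_{a\in\Anc{i}\setminus\Anc{k}}\A_{ia}(z)v_a,
\]
where $g_{ik}$ is the product of $\A_{bb}\B_{ba}$ over the edges $a\to b$
of the path from $k$ to $i$. The filter $g_{ik}$ is nonzero and strictly
causal, the density $S_w$ is continuous and positive, and
\begin{equation}\label{eq:coh}
 \F{k}{i}=-\avg\ln(1-\kappa_{ik})\,d\omega,\qquad
 \kappa_{ik}=|g_{ik}|^2S_k/S_i<1.
\end{equation}
\end{lemma}
\begin{proof}
In a topological order $I-\B$ is triangular, so
$\A_{bb}=(1-\B_{bb})^{-1}$ and
$x_b=\A_{bb}(v_b+\sum_{a\in\pa{b}}\B_{ba}x_a)$. Since paths are unique,
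$\A_{ia}=g_{ia}\A_{aa}$ for $a\in\anc{i}$, and $\A_{ia}=0$ for
$a\notin\Anc{i}$. For $a\in\Anc{k}$ the path from $a$ to $i$ passes
through $k$, so $\A_{ia}=g_{ik}\A_{ka}$. This gives the expansion. A
product of nonzero power series is nonzero, so $g_{ik}\neq0$. Also
$S_w\ge\sigma_i^2|\A_{ii}|^2>0$.

The processes $w$ and $x_k$ are orthogonal at all lags. Hence
$S_i=|g_{ik}|^2S_k+S_w$ and
$\Hs_{t-1}^{(i,k)}=\Hs_{t-1}^{(k)}\oplus\Hs_{t-1}^{(w)}$. The error in
predicting $x_i(t)$ from this space is the innovation of $w$, and
\eqref{eq:coh} follows from Kolmogorov's formula.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:constraints}]
(i) Positivity follows from \eqref{eq:coh}. If $r$ is a root, its error of
prediction from its own past is $v_r(t)$, which is orthogonal to the
entire past of $x$. Thus the roots are exactly the nodes $r$ with
$\F{j}{r}=0$ for all $j$. A root $r\notin\Anc{i}$ is orthogonal to $x_i$
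at all lags. So for a root $r\ne i$ we have $r\in R(i)$ if and only if
$\F{r}{i}>0$.

(ii) We have $g_{ir}=g_{ik}g_{kr}$, hence
$\kappa_{ir}=\kappa_{ik}\kappa_{kr}$. Here $\kappa_{ik}<1$, and
$\kappa_{kr}$ is continuous and not identically zero. Apply
\eqref{eq:coh}.

(iii) Suppose first that $k\in\anc{i}$, and write $x_i=g_{ik}x_k+w$. The
set $\Anc{i}\setminus\Anc{k}$ misses both $\Anc{j}$ and $\Anc{k}$, so
$\Hs_{t-1}^{(i,j,k)}=\Hs_{t-1}^{(j,k)}\oplus\Hs_{t-1}^{(w)}$. The error in
predicting $x_i(t)$ from this space is the innovation $e=\phi(z)w$ of $w$,
just as it is for $\Hs_{t-1}^{(i,k)}$. Therefore $\F{j}{i}\le\F{k}{i}$.

If equality held, the projections of $x_i(t)$ on $\Hs_{t-1}^{(i,j)}$ and
$\Hs_{t-1}^{(i,j,k)}$ would coincide. Then $e(t)$, and with it
$\phi g_{ik}x_k(t)=\phi x_i(t)-e(t)$, would lie in $\Hs_t^{(i,j)}$. But the
spectral density matrix of $x$ is at least $cI$ for some $c>0$. So the
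squared distance from $\phi g_{ik}x_k(t)$ to any linear combination of
values of $x_i$ and $x_j$ is at least $c\avg|\phi g_{ik}|^2d\omega$. This
is positive, because $|\phi|^2$ is a positive multiple of $1/S_w$. The
inequality is therefore strict.

Suppose now that $k\in\anc{j}$, and write $x_j=g_{jk}x_k+w$. This time $w$
is orthogonal to $x_i$ and $x_k$ at all lags. Thus
$\Hs_{t-1}^{(i,j)}\subseteq\Hs_{t-1}^{(i,k)}\oplus\Hs_{t-1}^{(w)}$, and the
last summand is orthogonal to $x_i(t)$. Again $\F{j}{i}\le\F{k}{i}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:filter}]
Let $d(z)$ be a real polynomial in $z^{-1}$ with constant term $1$ and no
zeros in $|z|\ge1$. The process $x'=d^{-1}x$ has $I-\B'=d\,(I-\B)$ and
$\A'=\A/d$, so it is admissible with the same graph. Each space
$\Hs_t^{(i)}$ is unchanged and $x_i'(t)-x_i(t)\in\Hs_{t-1}^{(i)}$, so the
magnitudes are unchanged. Moreover $1-H_i'=d\,(1-H_i)$, so \eqref{eq:T} is
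unchanged.

Take $d=d_0(z)(1-\alpha z^{-1})$. Here $d_0$ is the least common
denominator of the entries of $\B$, as rational functions of $z^{-1}$, and
$\alpha\in(0,1)$ is not a zero of any nonzero entry of $\A$. Then $\B'$ is
a polynomial. For $k\in\anc{i}$ the filter $\A'_{ik}$ has a pole at
$z=\alpha$, so it has infinitely many nonzero coefficients. For a
$\VAR(p)$ we have $d_0=1$.
\end{proof}

\subsection{The Main Theorem}\label{apx:main}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:main}]
Let $F$ be a common matrix. Condition (a) follows from
Proposition~\ref{prop:constraints}(i).

Suppose that the union of the members has a directed cycle. Root sets can
only grow along edges, so all nodes of the cycle have the same root set.
None of these nodes is a root. For $r$ in this root set, $\F{r}{k}$
decreases strictly as $k$ moves around the cycle, by
Proposition~\ref{prop:constraints}(ii). This is impossible, so (b) holds.

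If (c) fails for $i$, there is a sequence $j_0,j_1,\dots,j_s=j_0$ in which
each $j_{u+1}$ shields $j_u$ from $i$ in some member. By
Proposition~\ref{prop:constraints}(iii) the numbers $\F{j_u}{i}$ are
nondecreasing, hence equal. So in the relevant member $j_{u+1}$ is not an
ancestor of $i$, and it must be an ancestor of $j_u$. As this holds for
every $u$, it contradicts (b).
\end{proof}

We prove sufficiency with three lemmas. Assume (a)--(c) and relabel the
nodes so that every edge $j\to i$ of every member has $j<i$. List the
pairs
\[
 \{(j,i):j<i,\ R(i)\cap R(j)\neq\emptyset\}=\{p_1,\dots,p_m\}
\]
by decreasing $i$, and for equal $i$ by the order that (c) gives to $j$.
This list is the same for all members. Our target is the matrix
\begin{equation}\label{eq:target}
 \F{j}{i}=2^a\ \text{ if }(j,i)=p_a,\qquad
 \F{j}{i}=0\ \text{ if $(j,i)$ is not listed.}
\end{equation}
Every edge is a listed pair. The case $m=0$ is trivial, so let $m\ge1$.

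Fix $\G\in\Fam$. Let $\mathcal U$ be the set of real matrices $b$ such that
$b_{ik}=0$ unless $k\in\pa{i}$, and $\sum_kb_{ik}^2<1$ for every $i$. It is
convex, and open in the space of edge weights. For $b\in\mathcal U$ put
\[
 C(b)=(I-b)^{-1}\,\mathrm{diag}\Big(1-\sum_kb_{ik}^2\Big)_{i\in[n]}\,
 (I-b)^{-\mathsf T}.
\]
This is the covariance of the static model $X_i=\sum_kb_{ik}X_k+Y_i$, where
the $Y_i$ are uncorrelated with variances $1-\sum_kb_{ik}^2$. The parents
of any node are uncorrelated, so $C_{ii}=1$ by induction. The matrix
$C(b)$ is positive definite, and its entries are polynomials in $b$ of
degree at most $2n$. Define the smooth map $J:\mathcal U\to\mathbb R^m$ by
\[
 J_a(b)=-\ln\big(1-C_{ij}(b)^2\big),\qquad p_a=(j,i).
\]
Note that $J(0)=0$.

\begin{lemma}[From Static Models to Processes]\label{lem:process}
Let $\beta(\omega)$ be an even trigonometric polynomial with values in
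$\mathcal U$, such that $\beta_{ik}\not\equiv0$ for every edge $k\to i$.
Then some admissible process with rational $\B$ and graph $\G$ has
\[
 \F{j}{i}=\avg J_a(\beta(\omega))\,d\omega\quad\text{for }(j,i)=p_a,
\]
and $\F{j}{i}=0$ for all pairs that are not listed.
\end{lemma}
\begin{proof}
Let $\beta$ have degree $\nu$ and regard its entries as two-sided filters.
Choose an integer $D>2n\nu$. Let $h_i$ be the Fej\'er--Riesz factor of
$1-\sum_k\beta_{ik}^2$, with constant term $\sigma_i>0$. With $u$ a white
noise of covariance $I$, set
\[
 x_i=\sum_{k\in\pa{i}}z^{-D(i-k)}\beta_{ik}(z)x_k+h_i(z)u_i.
\]
This is an admissible process with graph $\G$, where
\[
 v_i=\sigma_iu_i,\qquad \B_{ii}=1-\sigma_i/h_i,\qquad
 \B_{ik}=(\sigma_i/h_i)\,z^{-D(i-k)}\beta_{ik}.
\]
The shifted process $y_i(t)=x_i(t+Di)$ satisfies
$y_i(t)=\sum_k\beta_{ik}(z)y_k(t)+h_i(z)u_i(t+Di)$. Its spectral density is
therefore $C(\beta(\omega))$, a trigonometric polynomial of degree at most
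$2n\nu$ with unit diagonal. So each $x_i$ is unit white noise. For $j<i$,
the covariance $c(\tau)=\E x_i(t)x_j(t-\tau)$ vanishes unless
$|\tau-D(i-j)|\le2n\nu$, and in particular it vanishes for $\tau\le0$.

It follows that $x_j(t)\perp\Hs_{t-1}^{(i,j)}$, so $\F{i}{j}=0$. In the
other direction, $w(t)=x_i(t)-\sum_{\tau\ge1}c(\tau)x_j(t-\tau)$ is
orthogonal to $x_j$ at all lags and has density
$1-C_{ij}(\beta(\omega))^2$. As in Lemma~\ref{lem:path}, the error in
predicting $x_i(t)$ from $\Hs_{t-1}^{(i,j)}$ is the innovation of $w$.
Kolmogorov's formula gives the stated value. Finally, $C_{ij}=0$ when
$R(i)\cap R(j)=\emptyset$.
\end{proof}

\begin{lemma}[Triangular System]\label{lem:triangular}
There is a lower triangular $m\times m$ matrix $L$, with entries in
$\{0,1\}$ and unit diagonal, and there are nonnegative matrices
$b^{1}_\varepsilon,\dots,b^{m}_\varepsilon\in\mathcal U$ for
$0<\varepsilon<1$, such that
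\[
 J_c(b^a_\varepsilon)=L_{ca}\ln(1/\varepsilon^2)+O(1)
 \qquad(\varepsilon\to0).
\]
If $p_a$ is an edge of $\G$, then $b^a_\varepsilon$ is positive on that
edge.
\end{lemma}
\begin{proof}
Let $p_a=(j,i)$. Let $M$ consist of the nodes of $\Anc{i}\cap\Anc{j}$ that
have no descendant in this set. Then $M\ne\emptyset$, no node of $M$ is an
ancestor of another, and $\Anc{i}\cap\Anc{j}=\bigcup_{l\in M}\Anc{l}$. Put
\[
 M(k)=M\cap\Anc{k},\qquad
 V=\{k\in\Anc{i}\cup\Anc{j}:M(k)\neq\emptyset\}.
\]
Nodes of $M$ have no parents in $V$, and a path between nodes of $V$ stays
in $V$. With $Z_1,\dots,Z_n$ uncorrelated and of unit variance, define
\[
 X_k=\sum_{l\in\pa{k}\cap V}X_l+\varepsilon Z_k\quad(k\in V\setminus M),
 \qquad X_k=Z_k\quad\text{(all other $k$)}.
\]
Rescale each $X_k$ to unit variance. Parents are uncorrelated and every
node has noise of its own, so the result is the static model of a
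nonnegative $b^a_\varepsilon\in\mathcal U$. This matrix is positive on all
edges within $V$, and $i,j\in V$.

By uniqueness of paths, for $k\in V$,
\[
 X_k=\sum_{l\in M(k)}Z_l+\varepsilon\sum_{l\in(V\setminus M)\cap\Anc{k}}Z_l,
 \qquad 1\le\operatorname{Var}X_k\le n.
\]
Consider a listed pair $p_c=(k,l)$. If $k$ or $l$ is outside $V$, then
$J_c=0$. If both are in $V$ and $M(k)\ne M(l)$, then $X_k$ and $X_l$ have
linearly independent limits, so $J_c=O(1)$. In these cases set $L_{ca}=0$.

In the remaining case $k,l\in V$ and $M(k)=M(l)$, and we set $L_{ca}=1$.
The residual variance of $X_l$ regressed on $X_k$ is at most
$\operatorname{Var}(X_l-X_k)\le n\varepsilon^2$. It is at least
$\varepsilon^2$, because $k<l$ and so $Z_l$ does not occur in $X_k$. Hence
$J_c=\ln(1/\varepsilon^2)+O(1)$.

Since $M(j)=M(i)=M$, we have $L_{aa}=1$. Now let $L_{ca}=1$ with
$c\ne a$ and $p_c=(k,l)$. As $l\in V$ we have $l\le i$. If $l<i$ then
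$c>a$ by the ordering of the list. If $l=i$ then $k\ne j$ and $M(k)=M$, so
$\Anc{i}\cap\Anc{j}\subseteq\Anc{k}$. Thus $k$ shields $j$ from $i$, and
again $c>a$.
\end{proof}

\begin{lemma}[Choice of Bands]\label{lem:bands}
Some $\beta$ that meets the hypotheses of Lemma~\ref{lem:process} has
$\avg J(\beta(\omega))\,d\omega=f$, where $f=(2,4,\dots,2^m)$.
\end{lemma}
\begin{proof}
Let $\lambda^*=L^{-1}f$, so that
$\lambda_c^*=2^c-\sum_{a<c}L_{ca}\lambda_a^*$. By induction
$2\le\lambda_c^*\le2^c$. All points of the cube $Q=\lambda^*+[-1,1]^m$
therefore have positive coordinates.

Write $\Lambda=\ln(1/\varepsilon^2)$, and take $\varepsilon$ so small that
$\sum_a\lambda_a\le\Lambda$ on $Q$. For $\lambda\in Q$ define an even step
function $s_\lambda:[-\pi,\pi]\to\mathcal U$ as follows. Starting from
$0$, it takes the values $b_\varepsilon^1,\dots,b_\varepsilon^m$ on
consecutive intervals of lengths $\pi\lambda_a/\Lambda$, and it is zero on
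the rest of $[0,\pi]$. By Lemma~\ref{lem:triangular}, uniformly on $Q$,
\[
 \avg J(s_\lambda)\,d\omega
 =\sum_a\frac{\lambda_a}{\Lambda}J(b_\varepsilon^a)=L\lambda+O(1/\Lambda).
\]
Fix $\varepsilon$ so that $L^{-1}$ times the error term has maximum norm
at most $1/2$ on $Q$.

Let $\beta_\lambda$ be the Fej\'er mean of $s_\lambda$ of degree $\nu$. The
Fej\'er kernel is an even probability density. So $\beta_\lambda$ is an
even trigonometric polynomial with values in the convex hull of
$0,b_\varepsilon^1,\dots,b_\varepsilon^m$. This hull is a compact convex
subset of $\mathcal U$, on which $J$ is Lipschitz. Each edge entry of
$\beta_\lambda$ has the same positive mean as that of $s_\lambda$, so it is
not identically zero.

The map $\lambda\mapsto s_\lambda$ is continuous into $L^1$, so its image
is compact. Fej\'er means are contractions of $L^1$ that converge strongly
to the identity, hence uniformly on compact sets. For large $\nu$, the
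continuous map $\Psi(\lambda)=\avg J(\beta_\lambda)\,d\omega$ thus
satisfies $\|L^{-1}\Psi(\lambda)-\lambda\|_\infty\le1$ on $Q$. Then
$\lambda\mapsto\lambda^*+\lambda-L^{-1}\Psi(\lambda)$ maps $Q$ into itself.
By Brouwer's theorem it has a fixed point, and at that point
$\Psi(\lambda)=L\lambda^*=f$.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:process} and \ref{lem:bands}, every $\G\in\Fam$ is the
graph of an admissible process with rational $\B$ and magnitudes
\eqref{eq:target}. Proposition~\ref{prop:filter} turns it into a
persistent $\VAR$ process of finite order.
\end{proof}

\subsection{The Sharp Exponents}\label{apx:count}

We need two bounds on the number of ways to partition a set. The first is
a form of the Moon--Moser bound \cite{moon}.

\begin{lemma}\label{lem:three}
Given a list of $s$ nonempty sets, repetitions allowed, at most $3^{s/3}$
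sublists partition a given set $V$.
\end{lemma}
\begin{proof}
Use induction on $s$. The claim is clear if $V=\emptyset$ or if some point
of $V$ lies in none of the sets. Otherwise pick a point of $V$, lying in
$d\ge1$ sets. A partition uses exactly one of these, so the count is at
most $d\cdot3^{(s-d)/3}\le3^{s/3}$.
\end{proof}

The second bound is for distinct sets, and is attained by disjoint
$4$-cycles. For regular graphs of a given degree, unions of complete
bipartite graphs are known to have the most matchings \cite{davies}. Here
we must allow arbitrary degrees and set sizes.

\begin{lemma}\label{lem:seven}
Let $\mathcal S$ be a family of distinct subsets of a finite set $V$, each
of size at least $2$. The number $Z$ of subfamilies with pairwise disjoint
members is at most $7^{(|V|+|\mathcal S|)/8}$.
\end{lemma}
\begin{proof}
Put $\mu=7^{-1/8}$, and for $K=(V,\mathcal S)$ put
$W(K)=Z\mu^{|V|+|\mathcal S|}$. We must show that $W\le1$. The powers
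$\mu,\mu^2,\dots,\mu^7$ are less than
\[
 0.785,\quad0.615,\quad0.483,\quad0.378,\quad0.297,\quad0.233,\quad0.183.
\]

\emph{Graphs.} First let all sets have size $2$, so that $Z$ counts the
matchings of a simple graph. We show by induction on $|V|+|\mathcal S|$
that $W\le1$, and that $W\le0.97$ if some vertex has degree at most $1$.
The graph with no vertices has $W=1$, and an isolated vertex gives
$W\le\mu$. For an edge $e=ab$ whose ends have degrees $d_a,d_b$,
\begin{equation}\label{eq:branch}
 W(K)=\mu W(K-e)+\mu^{d_a+d_b+1}W(K-a-b).
\end{equation}
Suppose that $d_a=1$. Then $W(K)=\mu^2W(K-a)+\mu^{d_b+2}W(K-a-b)$, and
there are three cases.
\begin{itemize}
\item If $d_b=1$, then $b$ is isolated in $K-a$, so $W\le2\mu^3<0.97$.
\item If $d_b\ge3$, then $W\le\mu^2+\mu^5<0.912$.
\item If $d_b=2$, let $c$ be the other neighbour of $b$. When $d_c\le2$,
 both smaller graphs have a vertex of degree at most $1$, so
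 $W\le0.97(\mu^2+\mu^4)<0.97$. When $d_c\ge3$, the previous case applies
 to $K-a$, so $W\le0.912\mu^2+\mu^4<0.97$.
\end{itemize}
Now suppose that all degrees are at least $2$. If an edge has
$d_a,d_b\ge3$, then \eqref{eq:branch} gives $W\le\mu+\mu^7<1$. If an edge
has $d_a=2$ and $d_b\ge3$, it gives $W\le0.97\mu+\mu^6<1$. Otherwise $K$ is
a disjoint union of cycles, over which $W$ is multiplicative. A $k$-cycle
has $\varphi^k+(-\varphi)^{-k}$ matchings (the Lucas number), where
$\varphi$ is the golden ratio. For $k=3$ this is $4<7^{3/4}$. For $k\ge4$
it is at most
$\varphi^k+\varphi^{-k}\le(\varphi^4+\varphi^{-4})^{k/4}=7^{k/4}$. So
$W\le1$.

\emph{General families.} Again use induction on $|V|+|\mathcal S|$. If a
member has a subset of size at least $2$ that is not a member, replace it
by that subset. This preserves $|\mathcal S|$ and does not decrease $Z$.
After finitely many replacements, all such subsets are members. If every
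member now has size $2$ we are done. Otherwise take a member $e$ with
$|e|\ge3$. Deleting its points, together with all sets that meet it,
removes at least three points and four sets. Splitting the count according
to whether $e$ is used gives $W\le\mu+\mu^7<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Any bipartite graph directed from one side to the other is an SCG, so
$N(n)\ge2^{\lfloor n^2/4\rfloor}$. The other lower bounds are
Examples~\ref{ex:forks} and \ref{ex:squares}, which use persistent $\VAR$
processes of finite order.

For the upper bounds, call nodes small or large as in
Corollary~\ref{cor:minimax}, and let $s$ nodes be small. By
\eqref{eq:few}, the parents of all small nodes and the large parents of
all large nodes can be specified in at most $(n+1)^{n^{3/2}}$ ways. Fix
such a specification. It remains to choose the small parents of the $n-s$
large nodes. If each has at most $\theta^s$ choices, with $\theta\ge1$,
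then the total is at most $\theta^{s(n-s)}\le\theta^{n^2/4}$.

For $N(n)$ we take $\theta=2$, with a further factor $2^n$ for the choice
of the small nodes.

In a family that shares a relation, the root sets are fixed. Let $i$ be
large, and let $V$ be what remains of $R(i)$ when the root sets of its
large parents are removed. The root sets of the small parents partition
$V$, so Lemma~\ref{lem:three} allows $\theta=3^{1/3}$.

Suppose that the family also shares its magnitudes. We claim that this
partition of $V$ determines the small parents. If not, there are small
nodes $k\ne j$ with $R(k)=R(j)$, such that $k\in\pa{i}$ in one member and
$j\in\pa{i}$ in another. Work in the first member. The set
$\Anc{i}\cap\Anc{j}$ contains $R(k)$, so it is nonempty. Any $a$ in it has
$R(a)\subseteq R(j)=R(k)$. Then $a$ is small, so $a\ne i$ and
$a\in\Anc{l}$ for some parent $l$ of $i$. As $R(l)$ meets $R(k)$, we have
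$l=k$. Hence $k$ shields $j$ from $i$. By symmetry, $j$ shields $k$ from
$i$ in the second member. This contradicts Theorem~\ref{thm:main}(c) and
proves the claim.

A partition of $V$ is determined by its blocks of size at least $2$. These
belong to the family $\mathcal S$ of distinct sets $R(k)\subseteq V$ with
$k$ small and $|R(k)|\ge2$. Roots are small and their root sets are
singletons, so $|V|+|\mathcal S|\le s$. Lemma~\ref{lem:seven} now allows
$\theta=7^{1/8}$.
\end{proof}

\subsection{Perturbation}\label{apx:stable}

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
Take the $\VAR(p)$ process that Theorem~\ref{thm:main} provides for a
member $\G$, with $p\ge1$, and fix its noise variances. Let $\Theta$ be
the set of coefficient arrays of order $p$, supported on the edges of $\G$
and the diagonal, for which no $1-\B_{ii}$ vanishes in $|z|\ge1$. This set
is open. It is also connected, since multiplying the lag $\tau$
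coefficients by $\rho^\tau$, for $0\le\rho\le1$, joins any point to zero
within $\Theta$.

Consider the Banach algebra of absolutely summable two-sided filters. By
the holomorphic functional calculus, the entries of $\A$ and the functions
$\ln S_i$ are real analytic maps from $\Theta$ to this algebra. So is
$1-H_i=\exp(-[\ln S_i]_+)$, where $[\cdot]_+$ is the strictly causal part.
Every coefficient of $T_{ij}$ is therefore real analytic on $\Theta$.

If $\anc{i}\cap\anc{j}=\emptyset$ then $T_{ij}=0$. Otherwise, put the
filter $z^{-1}/2$ on every loop and $\eta z^{-1}$ on every edge, and let
$\eta\downarrow0$. Then $1-H_i\to1-z^{-1}/2$. If the path from
$k\in\anc{i}$ to $i$ has $\ell\ge1$ edges, then
\[
 \eta^{-\ell}(1-H_i)\A_{ik}\ \longrightarrow\
 \Big(\frac{z^{-1}}{1-z^{-1}/2}\Big)^{\ell}.
\]
The coefficients of this limit are nonnegative, and positive from lag
$\ell$ onward. So \eqref{eq:T}, divided by the lowest power of $\eta$ among
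its terms, tends to a two-sided series whose coefficients are all
positive. In particular, neither the coefficient of $z$ nor that of
$z^{-1}$ in $T_{ij}$ vanishes identically on $\Theta$. By analyticity, the
no-cancellation assumption holds outside a null subset of $\Theta$.

Finally, the magnitudes are continuous on $\Theta$. Indeed, a small
uniform change in a uniformly positive definite spectral density changes
the variance of every linear combination by a factor uniformly close to
$1$. We may thus move to a nearby point of $\Theta$ at which the
assumption holds, no edge has vanished, and the magnitudes are within
$\delta$ of $F$. Proposition~\ref{prop:filter} then restores persistence.
\end{proof}

\begin{thebibliography}{99}

\bibitem{granger} C.~W.~J. Granger. Investigating causal relations by
econometric models and cross-spectral methods. \emph{Econometrica} 37,
1969.

\bibitem{stramaglia} S.~Stramaglia, J.~M. Cortes and D.~Marinazzo. Synergy
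and redundancy in the Granger causal analysis of dynamical networks.
arXiv:1403.5156, 2014.

\bibitem{novelli} L.~Novelli, F.~M. Atay, J.~Jost and J.~T. Lizier.
Deriving pairwise transfer entropy from network structure and motifs.
arXiv:1911.02931, 2019.

\bibitem{quinn} C.~J. Quinn, T.~P. Coleman and N.~Kiyavash. Causal
dependence tree approximations of joint distributions for multiple random
processes. arXiv:1101.5108, 2011.

\bibitem{materassi} D.~Materassi and G.~Innocenti. Topological
identification in networks of dynamical systems. \emph{IEEE Transactions
on Automatic Control} 55, 2010.

\bibitem{rebane} G.~Rebane and J.~Pearl. The recovery of causal poly-trees
from statistical data. \emph{UAI}, 1987. arXiv:1304.2736.

\bibitem{km} R.~J. Kinnear and R.~R. Mazumdar. Graph topological aspects
of Granger causal network learning. arXiv:1911.07121, 2019. (Our numbering
refers to this version. See also Exact recovery of Granger causality
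graphs with unconditional pairwise tests, \emph{Network Science}, 2023.)

\bibitem{textor} J.~Textor, A.~Idelberger and M.~Li\'skiewicz. Learning
from pairwise marginal independencies. \emph{UAI}, 2015. arXiv:1508.00280.

\bibitem{wienobst} M.~Wien\"obst and M.~Li\'skiewicz. Recovering causal
structures from low-order conditional independencies. \emph{AAAI}, 2020.
arXiv:2010.02675.

\bibitem{geweke} J.~Geweke. Measurement of linear dependence and feedback
between multiple time series. \emph{Journal of the American Statistical
Association} 77, 1982.

\bibitem{barnett} L.~Barnett and A.~K. Seth. Behaviour of Granger
causality under filtering: theoretical invariance and practical
application. \emph{Journal of Neuroscience Methods} 201, 2011.

\bibitem{brockwell} P.~J. Brockwell and R.~A. Davis. \emph{Time Series:
Theory and Methods}, 2nd edition. Springer, 1991.

\bibitem{moon} J.~W. Moon and L.~Moser. On cliques in graphs.
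\emph{Israel Journal of Mathematics} 3, 1965.

\bibitem{davies} E.~Davies, M.~Jenssen, W.~Perkins and B.~Roberts.
Independent sets, matchings, and occupancy fractions. \emph{Journal of the
London Mathematical Society} 96, 2017.

\end{thebibliography}
\end{document}
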